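# Robustness Verification in Time Polynomial in the ED Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean distance (ED) degree has been proposed as a measure of how hard it is to verify a polynomial classifier. We prove that it governs the running time. A randomized algorithm computes the exact robustness margin of any polynomial classifier at any test point. Its bit complexity is polynomial in the size and formal degree of the classifier and in the ED degree of a generic level set of its logit difference. The parameters need not be generic, the boundary need not be smooth, and the ED degree need not be known. We also prove a converse for feedforward networks. Assume the nonuniform Exponential Time Hypothesis. For every architecture with hidden widths at least five, the complexity of verification is polynomially equivalent to the size of the network times its ED degree. Cubic activation requires one further width condition.

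*MSC classes:* 14Q20, 14Q30, 68Q17, 68W30, 90C23, 68T07

## 1 Introduction

A classifier is robust at a test point if no small perturbation of that point changes the prediction. For polynomial classifiers, checking this is a nearest-point problem on a real hypersurface. General algorithms for that problem take time exponential in the input dimension, so one would like to know which features of a model make it easy to verify.

Alexandr, Duan and Montúfar (2026) proposed the ED degree of the decision boundary as the answer. This is the number of complex critical points of the distance from a generic point. They computed it for several architectures and found that it drops sharply for bottlenecks, attention layers and special parameters. They suggested using such drops to design models that are cheap to verify.

Neither direction of the link with computation is automatic. A system with few solutions may be hard to solve, since solvers pass through intermediate systems with many more. Mullane (2026) cautions that a faster verifier does not follow merely from a lower ED degree. Conversely, a verifier might avoid most of the critical points.

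We establish both directions. The main result is an exact verifier whose cost is polynomial in the ED degree of the *given* classifier, measured after a generic shift of its output bias. It works for all polynomial models, so it is also a theorem about minimizing an arbitrary polynomial over a ball. The shift is necessary: without it, there are hard instances of ED degree zero.

The verifier uses only local information. As the level of the logit difference varies, the critical points of the distance from a generic point $u$ sweep out an irreducible curve through $u$. We prove that this curve has degree at most $3E+1$, where $E$ is the ED degree. Polynomially many Taylor coefficients at $u$ therefore determine the entire curve, and with it the global optimum.

### 1.1 Contributions

- In Section 3, we bound the degree of the curve of critical points in terms of the ED degree alone (Theorem 3.1). We also prove a stopping rule for reconstructing it from its Taylor series (Theorem 3.3).
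- In Section 4, we compute the ED degree and the exact robustness margin in time polynomial in the ED degree (Theorem 4.1). We show that the generic level cannot be replaced by the zero level (Proposition 4.3).
- In Section 5, we prove a lower bound for each admissible feedforward architecture (Theorem 5.2). Under the nonuniform Exponential Time Hypothesis, this determines its verification complexity up to a polynomial (Corollary 5.3).

All proofs are in the appendices.

### 1.2 Related Works

**Exact polynomial optimization.** Problems of degree $D$ in $n$ variables can be solved in time $D^{O(n)}$ times a polynomial in the bit size (Basu et al., 2006). Polynomial time is known for problems built from boundedly many quadrics (Barvinok, 1993; Grigoriev and Pasechnik, 2005).

The closest predecessors of Theorem 4.1 are the intrinsic bounds of Bank et al. (2014) and Safey El Din and Spaenlehauer (2016), which build on Giusti et al. (2001). They count arithmetic operations under regularity assumptions, in terms of the degrees of intermediate varieties or of all generic polar varieties. Polar degrees can be superpolynomial in the ED degree (Example 4.4).

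**Homotopy and monodromy.** Polyhedral homotopies exploit the monomial support of the critical equations (Lindberg et al., 2023). Monodromy methods exploit the irreducibility of the family of critical points (Martín del Campo and Rodriguez, 2017), and Alexandr et al. use them with a heuristic stopping rule. Our use of irreducibility comes from this line of work. Recovering a polynomial from one power series root by linear algebra is a standard idea from factorization (Kaltofen, 1985).

**Metric algebraic geometry.** The ED degree is due to Draisma et al. (2016). The curve we study is a polar curve, a classical tool of singularity theory; see Maxim and Tibăr (2022) for another application to ED degrees. Our polynomial $P$ is the ED polynomial of Horobeţ and Weinstein (2019) and Ottaviani and Sodomaco (2020), with the level as an extra variable.

**Hardness of verification.** Verification is NP-hard even for narrow networks (Bournez et al., 2026a,b). One of our reductions shares with that work the device of storing a bit string in a point of a Cantor set. Lower bounds that hold for every class of structures, in terms of a single invariant, are in the spirit of Marx (2010).

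## 2 Verification as a Computational Problem

**Notation.** We write $|x|^2=\sum_i x_i^2$, extended polynomially to complex vectors. For a polynomial $G$, the sum of the absolute values of its coefficients is $\|G\|$. Logarithms are to base 2.

### 2.1 The Margin and the Level ED Degree

Let $f:\mathbb R^n\to\mathbb R^k$ have polynomial logits, and let $c$ be the unique predicted class at a test point $\xi$. For a competing class $c'$, put $B=f_c-f_{c'}$, so that $B(\xi)>0$. Define
$$\gamma=\operatorname{dist}\big(\xi,\{x\in\mathbb R^n:B(x)=0\}\big)\in(0,\infty].$$
The robustness margin is the minimum of these numbers over $c'$ (Alexandr et al., 2026, Proposition 2.1), so we treat one $B$ at a time. We have $\gamma>\epsilon$ exactly when $B$ is positive on the closed ball of radius $\epsilon$ about $\xi$.

**Definition 2.1 (Level ED degree).** For a nonconstant real polynomial $B$, let $E(B)$ be the number of complex solutions $(x,\lambda)$ of
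$$x+\lambda\nabla B(x)=u,\qquad B(x)=t \tag{1}$$
for generic $(u,t)$. For constant $B$, set $E(B)=0$.

A generic level set is smooth, so $E(B)$ is the ED degree of $\{B=t\}$ for generic $t$. For a model with generic parameters and a free output bias, it is the ED degree of the decision boundary itself. It does not change when $B(x)$ is replaced by $aB(\xi+\epsilon x)$ with $a,\epsilon\ne0$.

### 2.2 Input Model

The polynomial $B$ is given by a circuit of additions and multiplications, whose inputs are variables and rational constants. The point $\xi$ and the radius $\epsilon>0$ are rational. The total bit length is $L$.

Every input of the circuit, including every constant, has *formal degree* one. A sum takes the larger formal degree of its arguments, and a product adds them. We let $D\ge2$ bound the formal degrees of all gates. For a lightning self-attention layer, $D$ is an absolute constant. For a network with $s$ hidden layers and activation $z^d$, $d\ge2$, we may take $D=3d^s$.

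## 3 The Lagrange Curve

Fix a nonconstant $F\in\mathbb Q[x_1,\dots,x_n]$ of degree at most $D$, and put $E=E(F)$. This section answers two questions:

1. How complicated is the family of critical points as the level varies?
2. How much of its Taylor expansion at one point determines it?

### 3.1 Degree of the Curve

Treat the coordinates of $u$ as indeterminates and let $K=\mathbb Q(u)$. The *Lagrange curve* is
$$\Gamma=\{(x,\lambda)\in\overline K^{\,n+1}:x+\lambda\nabla F(x)=u\}.$$
It contains the point $o=(u,0)$ and carries the functions
$$T=F(x),\qquad R=|x-u|^2 .$$
The degree of a function on $\Gamma$ is its number of poles, counted with multiplicity, on the smooth projective model.

**Theorem 3.1.** *The curve $\Gamma$ is smooth and irreducible, and its function field over $K$ is $K(T,R)$. Moreover,*
$$\deg T=E,\qquad \deg R\le E+1,\qquad \deg\lambda\le E,\qquad \deg\Gamma\le 3E+1 .$$

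The equality restates Definition 2.1. The inequalities involve neither $n$ nor $D$, and they allow arbitrary singularities of $F$, including singularities at infinity.

Let $P\in\mathbb Q[u,t,r]$ be the irreducible polynomial, unique up to scale, with $P(u,T,R)=0$. Theorem 3.1 gives
$$\deg_rP=E,\qquad \deg_tP\le E+1 .$$
This polynomial reduces the real nearest-point problem to the $(t,r)$-plane.

**Proposition 3.2.** *Let $(u,t,r)\in\mathbb R^{n+2}$.*

*(a) If $t$ is a regular value of $F$, and $r$ is the squared distance from $u$ to the nonempty real level set $\{F=t\}$, then $P(u,t,r)=0$.*

*(b) If $P=0$ and $\partial_rP\neq0$ at $(u,t,r)$, then the real point $x=u+\nabla_uP/(2\partial_rP)$ satisfies $F(x)=t$ and $|x-u|^2=r$.*

### 3.2 Recovering the Curve from One Point

The iteration $x\leftarrow u-\lambda\nabla F(x)$, started at $x=u$, expands $\Gamma$ at $o$ as a power series in $\lambda$. Each step gains one order. We search for a polynomial relation between the resulting series for $T$ and $R$. The next theorem excludes spurious relations without any knowledge of $E$.

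**Theorem 3.3.** *Let $N\ge1$, and let $Q\in K[t,r]$ have total degree at most $N$. If $Q(T,R)$ vanishes at $o$ to order greater than $2DN^3$, then it vanishes identically.*

> **Algorithm 1: Recovery of the Lagrange curve**
>
> *Input:* a circuit for $F$ and a point $u\in\mathbb Q^n$.
>
> For $N=1,2,\dots$:
> 1. Compute $x,T,R$ modulo $\lambda^{2DN^3+1}$ by the iteration above.
> 2. Solve the linear system $Q(T,R)\equiv0\pmod{\lambda^{2DN^3+1}}$ for $Q\in\mathbb Q[t,r]$ of degree at most $N$.
> 3. If there is a nonzero solution, return $(N,Q)$.

For every $u$, the loop stops at some $N\le2E+1$. For $u$ outside a hypersurface, it returns a nonzero multiple of $P(u,\cdot,\cdot)$ (Lemma B.2).

**Example 3.4.** If $F=\frac12x^\top Ax$, then $x=(I+\lambda A)^{-1}u$. The Taylor coefficients of $T$ and $R$ are multiples of the moments $u^\top A^ju$, which are the data underlying the Lanczos method. If $u$ is orthogonal to the eigenspace of a nonzero eigenvalue, the curve has an extra component that the series misses. This is the source of the "hard case" of the trust-region problem (Moré and Sorensen, 1983). It is why we expand at a random point near $\xi$.

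## 4 Exact Certification

### 4.1 The Main Theorem

**Theorem 4.1.** *There is a randomized algorithm that takes a circuit for $B$, a point $\xi$ with $B(\xi)>0$, and a radius $\epsilon$, and does the following with probability at least $2/3$:*

*(a) it computes $E(B)$;*

*(b) it decides whether $\gamma>\epsilon$;*

*(c) it decides whether $\gamma=\infty$, and otherwise outputs the minimal polynomial of $\gamma^2$ with an isolating interval.*

*Every run uses at most $(L+D+E(B))^{C}$ bit operations, where $C$ is an absolute constant.*

Repetition makes the error probability exponentially small. The theorem covers test points on the ED discriminant, singular nearest points, positive-dimensional sets of nearest points, and the case $\gamma=\epsilon$.

To describe part (b), let $F$ be a positive multiple of $B(\xi+\epsilon x)$ with integer coefficients. Put
$$\mu(u)=\min_{|x-u|\le1}F(x).$$
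We must decide whether $\mu(0)>0$. Theorem 3.1 implies that $\mu(0)$ is either zero or at least $2^{-\mathrm{poly}(L,D,E)}$ in absolute value (Lemma B.4). We can therefore move the center to a nearby random point of polynomial bit length.

> **Algorithm 2: Exact certification**
>
> 1. Choose a random integer point $v$. If $\nabla F(v)=0$, declare $F$ constant and return **certified**.
> 2. Run Algorithm 1 at $v$. Use the returned $N$ as an upper bound for $E$.
> 3. Compute from Lemma B.4 a number $g=2^{-\mathrm{poly}(L,D,N)}$ such that $\mu(0)=0$ or $|\mu(0)|\ge g$.
> 4. Choose a random $u$ so small that $|\mu(u)-\mu(0)|\le g/4$. Run Algorithm 1 at $u$ to obtain $Q$.
> 5. Return **not certified** if some $(t,r)\in\mathbb R^2$ satisfies $Q=0$, $\partial_rQ\neq0$, $r\le1$ and $t<g/2$. Otherwise return **certified**.

The sampling grids are specified in Appendix B.3.

### 4.2 Special Parameters

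**Corollary 4.2.** *Let $B_\theta$ depend polynomially on parameters $\theta\in\mathbb R^p$ that include a free output bias. Let $\mathrm{ED}$ be the ED degree of $\{B_\theta=0\}$ for generic $\theta$. Then $E(B_\theta)\le\mathrm{ED}$ for every $\theta$. Hence every rational instance can be verified in randomized time polynomial in $L$, $D$ and $\mathrm{ED}$.*

This covers feedforward, convolutional and residual polynomial networks, as well as lightning self-attention. If a particular $\theta$ has a smaller value of $E(B_\theta)$, the smaller time bound applies automatically. A drop in the ED degree of the zero level alone gives no such guarantee.

**Proposition 4.3.** *Deciding whether $\gamma\le\epsilon$ is NP-hard for polynomials $B$ of degree $8$ whose complex hypersurface $\{B=0\}$ has ED degree zero.*

**Example 4.4 (Comparison with polar degrees).** Let $B=\sum_{j=1}^b|x_j|^4-1$, with blocks $x_j\in\mathbb R^q$. System (1) forces each $x_j$ to be a multiple of $u_j$. This leaves $b+1$ quartic equations, so $E(B)\le4^{b+1}$.

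Now consider the weighted squared distance $\sum_{j,i}i\,x_{ji}^2$ on $\{B=0\}$. It has a nondegenerate critical point for each choice of a coordinate axis in every block. These points are isolated in a linear section of the affine conormal variety. Hence the bidegrees of that variety, which are the degrees of the generic polar varieties, sum to at least $q^b$. For $q=2^b$ this is $n^{\Omega(\log n)}$, whereas $E(B)\le4n^2$.

## 5 Verification Complexity of an Architecture

Fix the activation $z^d$ with $d\ge2$, and consider fully connected networks with biases. For an architecture $\mathbf h=(n,h_1,\dots,h_s,k)$ with $s\ge1$ and $k\ge2$, let $|\mathbf h|$ be the sum of its entries. Let $\mathrm{ED}(\mathbf h)$ be the ED degree of its generic decision boundary. Put
$$m_\ell=\min\{n,h_1,\dots,h_\ell\},\qquad M=m_2+\dots+m_s .$$
If $s=1$, set $M=0$ and $m_2=1$. We need only rough estimates of the ED degree.

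**Proposition 5.1.** *We have $d^s\le\mathrm{ED}(\mathbf h)\le d^{2(m_1+M)}$. If $d=2$, then also*
$$\mathrm{ED}(\mathbf h)\le2\binom{m_1+m_2}{m_2}16^M .$$

In particular $D\le3\,\mathrm{ED}(\mathbf h)$. So at any depth, verification takes time polynomial in $L$ and $\mathrm{ED}(\mathbf h)$.

Call $\mathbf h$ *admissible* if all hidden widths are at least $5$ and, in the case $d=3$, also $m_1\le10M$. Any constant could replace $10$. There is no restriction on the input dimension or on the order of the widths.

**Theorem 5.2.** *There are constants $c,C>0$, depending only on $d$, and an algorithm with the following property. Its input is an admissible $\mathbf h$ and a 3-CNF formula with at most*
$$c\log\mathrm{ED}(\mathbf h)-C\log|\mathbf h|$$
*clauses. In time $|\mathbf h|^{O(1)}$, it outputs a radius $\epsilon$ and a network of architecture exactly $\mathbf h$ with $B(0)>0$. At the test point $0$, we have $\gamma\le\epsilon$ if the formula is satisfiable and $\gamma=\infty$ otherwise.*

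The randomized Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, no randomized algorithm decides 3-CNF formulas with $N$ clauses in time $O(2^{\delta N})$; see Impagliazzo et al. (2001) for the formulation by clauses. By *nonuniform ETH* we mean that, for some $\delta>0$ and all large $N$, Boolean circuits for this problem have size at least $2^{\delta N}$.

Let $\mathsf C(\mathbf h)$ be the least size, counting input gates, of a Boolean circuit deciding $\gamma>\epsilon$ for architecture $\mathbf h$. Here all input rationals have at most $|\mathbf h|^a$ bits, for a sufficiently large constant $a=a(d)$.

**Corollary 5.3.** *(a) Under nonuniform ETH, there are $c,C>0$ such that every admissible architecture satisfies*
$$\big(|\mathbf h|\,\mathrm{ED}(\mathbf h)\big)^{c}\le\mathsf C(\mathbf h)\le\big(|\mathbf h|\,\mathrm{ED}(\mathbf h)\big)^{C}.$$
*Thus a class of admissible architectures has polynomial-size verifiers if and only if its ED degrees are polynomially bounded.*

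*(b) Let $\mathbf h^{(N)}$ be admissible architectures that can be written in unary in time $2^{o(N)}$ and satisfy $\log\mathrm{ED}(\mathbf h^{(N)})=\Theta(N)$. Under randomized ETH, no verifier for this sequence runs in time $\mathrm{ED}(\mathbf h^{(N)})^{o(1)}L^{O(1)}$.*

Since Theorem 5.2 separates a finite margin from an infinite one, the lower bounds also hold for approximating the margin within any finite factor.

## 6 Conclusion

The ED degree of a generic level set bounds the cost of exact verification for each individual polynomial classifier. For admissible feedforward architectures, it also determines the worst-case cost up to a polynomial, under nonuniform ETH. This justifies using it as a design criterion. Proposition 4.3 adds that one should aim to lower the ED degree of generic level sets, since degenerating the zero level alone may not help.

The results have limits. The verifier is Monte Carlo, and its exponent is large and not optimized. The lower bounds use weights with polynomially many bits and say nothing about typical trained networks. They leave open hidden widths below five, as well as cubic networks dominated by their first layer, including shallow cubic networks.

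## A The Lagrange Curve

### A.1 Proof of Theorem 3.1

**Irreducibility.** The map $(x,\lambda)\mapsto(x+\lambda\nabla F(x),\lambda)$ has invertible Jacobian at $\lambda=0$. So the substitution $u=x+\lambda\nabla F(x)$ embeds $\mathbb Q[u]$ in $\mathbb Q[x,\lambda]$. The coordinate ring of $\Gamma$ over $K$ is the localization of $\mathbb Q[x,\lambda]$ at the nonzero elements of $\mathbb Q[u]$. It is a regular domain of dimension one, with fraction field $K(\Gamma)=\mathbb Q(x,\lambda)$.

Thus $\Gamma$ is smooth and connected over $K$. It has the $K$-rational point $o$, so it stays connected, and hence irreducible, over $\overline K$.

At $o$, the function $\lambda$ is a local parameter, and
$$T=F(u)-|\nabla F(u)|^2\lambda+\cdots,\qquad R=|\nabla F(u)|^2\lambda^2+\cdots. \tag{2}$$
Since $F$ is real and nonconstant, $|\nabla F(u)|^2\ne0$ in $K$. So $T$ and $R$ are nonconstant. Definition 2.1 gives $\deg T=[\mathbb Q(x,\lambda):\mathbb Q(u,T)]=E$.

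**A differential identity.** Let $\delta$ be a derivation of any field containing $K(\Gamma)$. It need not vanish on $K$. We have $\delta T=\nabla F(x)\cdot\delta x$ and $\delta R=2(x-u)\cdot(\delta x-\delta u)$. Substituting $x-u=-\lambda\nabla F(x)$ gives the envelope identity
$$2(u-x)\cdot\delta u=\delta R+2\lambda\,\delta T. \tag{3}$$

The partial derivatives $\mathcal D_1,\dots,\mathcal D_n,\mathcal D_t$ of the rational function field $\mathbb Q(u,T)$ extend uniquely to its finite extension $K(\Gamma)$. They preserve every intermediate field. By (3),
$$x_i=u_i-\tfrac12\mathcal D_iR,\qquad\lambda=-\tfrac12\mathcal D_tR. \tag{4}$$
Hence $K(\Gamma)=K(T,R)$.

**The zeros of $\lambda$.** Let $v$ be the valuation at a point of the smooth projective model. Choose a local parameter $z$ there and embed the function field in $\overline K((z))$. Write a prime for $d/dz$. Extend $\partial/\partial u_i$ to $\overline K$, and then coefficientwise to a derivation $\partial_i$ of $\overline K((z))$. This derivation never lowers $v$. Identity (3) gives
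$$R'=-2\lambda T',\qquad 2(u_i-x_i)=\partial_iR+2\lambda\,\partial_iT. \tag{5}$$
In particular,
$$v(x_i-u_i)\ge\min\{v(R),\,v(\lambda T)\}. \tag{6}$$

We claim that *every zero of $\lambda$ other than $o$ is a pole of $R$*. Suppose that $v(\lambda)>0$ and $v(R)\ge0$. If $v(T)\ge0$, then $v(\lambda T)>0$. If $v(T)<0$, then (5) gives
$$v(\lambda T)=v(\lambda T')+1=v(R')+1>0.$$
In both cases, (6) shows that every $x_i$ is regular at the point. Then $x-u=-\lambda\nabla F(x)$ vanishes there. The point therefore lies over the smooth point $o$, so it equals $o$. This proves the claim.

**Counting.** Put $e_v=\max\{0,-v(T)\}$. Then $\sum_ve_v=E$ and $v(T')\ge-e_v-1$. At a pole of $R$, (5) gives
$$v(\lambda)=v(R)-1-v(T')\le v(R)+e_v. \tag{7}$$
At $o$ we have $v(\lambda)=1$. At all remaining points, $v(\lambda)\le0$ by the claim. A principal divisor has degree zero, so
$$0=\sum_vv(\lambda)\le1+\sum_{v(R)<0}\big(v(R)+e_v\big)\le1-\deg R+E .$$
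This proves $\deg R\le E+1$.

By (7), each zero of $\lambda$ other than $o$ has order at most $e_v-1$. If such a zero exists, $\lambda$ has at most $1+(E-1)$ zeros in total. Otherwise it has exactly one. Hence $\deg\lambda\le E$.

Finally, by (6), the pole divisor of any affine function of $(x,\lambda)$ is at most the sum of the pole divisors of $R$, $T$ and $\lambda$. So $\deg\Gamma\le3E+1$. ∎

### A.2 Proof of Proposition 3.2

The relation $P(u,T,R)=0$ is the polynomial identity
$$P\big(x+\lambda\nabla F(x),\,F(x),\,\lambda^2|\nabla F(x)|^2\big)=0$$
in $(x,\lambda)$. A nearest point on a regular level set satisfies $u=x+\lambda\nabla F(x)$ for some real $\lambda$. This gives (a).

Applying $\mathcal D_i$ to $P(u,T,R)=0$ and using (4) gives $x=u+\nabla_uP/(2\partial_rP)$ in $K(\Gamma)$. This field is the fraction field of $\mathbb Q[u,t,r]/(P)$. So the two identities in (b), multiplied by a power of $\partial_rP$, hold modulo $P$. They therefore hold wherever $P=0$ and $\partial_rP\neq0$. ∎

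### A.3 Proof of Theorem 3.3

By (2), $\tau=T-F(u)$ is a local parameter at $o$. Embed $K(\Gamma)$ in the algebraically closed field $\Omega$ of Puiseux series in $\tau$ over $\overline K$. Write $\operatorname{ord}$ for the order in $\tau$. On $\Omega$, define
$$\mathcal D_t=\frac{d}{d\tau},\qquad \mathcal D_i=\partial_i-\frac{\partial F}{\partial x_i}(u)\,\frac{d}{d\tau},$$
where $\partial_i$ acts on coefficients. These derivations extend the partial derivatives of $\mathbb Q(u,T)$, so (4) holds. Each lowers orders by at most one.

Suppose that $Q(T,R)\neq0$. Factor $Q(T,r)=a(T)\prod_j(r-S_j)$ over $\Omega$. There are at most $N$ linear factors, and $\operatorname{ord}a(T)\le N$. We will show that every root $S=S_j$ satisfies
$$\operatorname{ord}(R-S)\le DN^2+1. \tag{8}$$
This gives $\operatorname{ord}Q(T,R)\le DN^3+2N\le2DN^3$, which proves the theorem.

Assume that (8) fails. Then $\operatorname{ord}S>0$. Define
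$$\tilde x_i=u_i-\tfrac12\mathcal D_iS,\qquad\tilde\lambda=-\tfrac12\mathcal D_tS .$$
By (4), these differ from $x_i$ and $\lambda$ by series of order greater than $DN^2$. Hence the residuals
$$\tilde x-u+\tilde\lambda\nabla F(\tilde x),\qquad F(\tilde x)-T,\qquad|\tilde x-u|^2-S \tag{9}$$
all have order greater than $DN^2$.

We show that they vanish. Let $Q_1\in\overline K[t,r]$ be an irreducible factor of $Q$ with $Q_1(T,S)=0$, and put $H=(\partial_rQ_1)(T,S)$. Then $H\ne0$ and $\operatorname{ord}H\ge0$. Differentiation gives
$$\mathcal D_iS=-\frac{(\partial_iQ_1)(T,S)}H,\qquad \mathcal D_tS=-\frac{(\partial_tQ_1)(T,S)}H .$$
Thus each of $\tilde x_i,\tilde\lambda,T,S$ is a polynomial of degree at most $N$ in $(T,S)$, divided by $H$. Each residual in (9) has degree at most $D$ in these quantities. Multiplying it by $H^D$ therefore gives $G(T,S)$, where
$$G\in\overline K[t,r],\qquad\deg G\le DN,\qquad\operatorname{ord}G(T,S)>DN^2 .$$
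If $Q_1$ did not divide $G$, the curves $Q_1=0$ and $G=0$ would meet at $(F(u),0)$ with multiplicity at least $\operatorname{ord}G(T,S)$. This contradicts Bézout's theorem. So all the residuals vanish.

Now $(x,\lambda)$ and $(\tilde x,\tilde\lambda)$ both solve the system $x+\lambda\nabla F(x)=u$, $F(x)=T$. Both reduce to $(u,0)$ at $\tau=0$. The Jacobian of the system there has determinant $-|\nabla F(u)|^2\ne0$. Subtracting the two systems shows that the difference of the solutions is annihilated by a matrix reducing to this Jacobian. The solutions are therefore equal. The last residual gives $S=R$, contradicting $Q(T,R)\ne0$. ∎

## B Exact Certification

### B.1 Sizes and Specialization

Include the substitution $x\mapsto\xi+\epsilon x$ in the circuit, and let $q$ be the product of the denominators of its constants. By induction, a gate of depth $j$ and formal degree $e$ computes a polynomial of norm at most $2^{(O(L)+j)e}$. That polynomial becomes integral after multiplication by $q^e$.

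So, after enlarging $L$ and $D$ polynomially, we have a circuit for $F\in\mathbb Z[x]$, a positive multiple of $B(\xi+\epsilon x)$. We also have an explicit integer
$$\Lambda\ge D\,2^D\|F\|,\qquad\log\Lambda\le\mathrm{poly}(L,D).$$
Assume for now that $F$ is nonconstant.

Call an integer polynomial *small* if its total degree is at most $\mathrm{poly}(D,E)$ and the logarithm of its norm is at most $\mathrm{poly}(L,D,E)$. Each such bound below is a fixed increasing polynomial that can be read off from the proof. The norm is submultiplicative, so a determinant of size $\mathrm{poly}(D,E)$ with small entries is small. Small polynomials in $u$ occur only in the analysis, and the algorithm never expands them.

**Lemma B.1.** *The coefficient of $\lambda^j$ in $T^aR^b$, or in $T^a(R-1)^b$, lies in $\mathbb Z[u]$. It has degree at most $D(a+j)$ and norm at most $\Lambda^{a+j}(n+1)^b$.*

*Proof.* Give a series $\sum_j c_j\lambda^j$ the submultiplicative norm $\sum_j\|c_j\|\Lambda^{-j}$. If every $x_i$ has norm at most $2$, then every coordinate of $\lambda\nabla F(x)$ has norm at most $1$. So the iteration $x\leftarrow u-\lambda\nabla F(x)$ preserves the bound $2$. It follows that $T$ and $R$ have norms at most $\Lambda$ and $n$.

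For the degrees, give each $u_i$ weight $1$ and give $\lambda$ weight $-D$. The same induction shows that the monomials of $x$, $T$ and $R$ have weights at most $1$, $D$ and $0$, respectively. ∎

Let $N_0$ be the total degree of $P$ in $(t,r)$. By Theorem 3.1, $E\le N_0\le2E+1$.

**Lemma B.2.** *There is a small polynomial $P^\sharp=c(u)P$ with $0\ne c\in\mathbb Q[u]$. For every rational $u$, Algorithm 1 stops with $N\le N_0$. There is also a small nonzero $\Delta\in\mathbb Z[u]$ such that $\Delta(u)\neq0$ implies the following:*

1. *$\nabla F(u)\ne0$;*
2. *Algorithm 1 returns $N_0$ and a nonzero multiple of $P(u,\cdot,\cdot)$;*
3. *for all but finitely many $t$, the polynomial $P(u,t,\cdot)$ has degree $E$ and simple roots.*

*Proof.* Let $\mathcal A_N(u)$ be the matrix of the linear system in round $N$. For $N\le N_0$, it has size $\mathrm{poly}(D,E)$, and its entries are small by Lemma B.1. By Theorem 3.3, its kernel over $K$ is zero for $N<N_0$ and is spanned by $P$ for $N=N_0$.

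Cramer's rule gives a nonzero kernel vector $P^\sharp$ whose entries are signed minors. It is small. Its ratio to $P$ lies in $\mathbb Q[u]$ by Gauss's lemma. Specializing $u$ cannot increase the rank, so the algorithm always stops by round $N_0$.

For each $N\le N_0$, choose a nonzero minor of $\mathcal A_N$ of size equal to its rank over $K$. Also choose a nonzero coefficient, with respect to $t$, of the resultant $\operatorname{Res}_r(P^\sharp,\partial_rP^\sharp)$. Let $\Delta$ be the product of $|\nabla F(u)|^2$, these minors, and this coefficient. The first factor gives property 1. The resultant gives property 3, and in particular $P^\sharp(u,\cdot,\cdot)\ne0$. The minors preserve all ranks, which gives property 2. ∎

The next lemma passes from generic centers to the given one.

**Lemma B.3.** *Let $\Pi\in\mathbb Z[u,w]$ be nonzero, where $w$ is a tuple of variables. The coefficient $\Pi_0\in\mathbb Z[w]$ of some monomial in $u$ is nonzero and has the following property. If $\varphi$ is continuous on $\mathbb R^n$ and $\Pi(u,\varphi(u))=0$ for all $u$, then $\Pi_0(\varphi(0))=0$.*

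*Proof.* Divide $\Pi$ by the largest power of $u_1$ that divides it. The relation still holds for $u_1\ne0$, and hence everywhere by continuity. Set $u_1=0$, which leaves a nonzero polynomial. Repeat with $u_2,\dots,u_n$. The result does not depend on $\varphi$. ∎

### B.2 Separation Bounds

**Lemma B.4.** *The number $\mu(0)$ is a root of a small nonzero $\pi\in\mathbb Z[t]$. Consequently, $\mu(0)=0$ or $|\mu(0)|\ge1/\|\pi\|$.*

*Proof.* We use the function $Y=(R-1)/\lambda$, which expresses complementary slackness for the unit ball. It has a pole at $o$, and $\deg Y\le2E+1$ by Theorem 3.1. Hence there is a nonzero $Q\in K[t,y]$ with
$$Q(T,Y)=0,\qquad\deg_tQ\le2E+1,\qquad\deg_yQ\le E .$$

For any $Q$ obeying these degree bounds, $Q(T,Y)$ has at most $2E(2E+1)$ poles. It is therefore zero exactly when the power series $\lambda^EQ(T,Y)$ vanishes through order $2E(2E+1)+E$. By Lemma B.1, this condition is a linear system with small entries. Cramer's rule lets us take $Q\in\mathbb Z[u,t,y]$ small. After dividing by a power of $y$, we may assume that $\Pi(u,t):=Q(u,t,0)$ is nonzero. The relation
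$$Q\Big(u,\ F(x),\ \frac{|x-u|^2-1}{\lambda}\Big)=0 \tag{10}$$
holds whenever $u=x+\lambda\nabla F(x)$ and $\lambda\ne0$.

Let $u$ be real with $\nabla F(u)\ne0$, so that $\mu(u)<F(u)$. Choose regular values $t_j\in(\mu(u),F(u))$ tending to $\mu(u)$. By the intermediate value theorem, the real level set $\{F=t_j\}$ meets the unit ball about $u$. Let $x_j$ be a point of this level set nearest to $u$. Its multiplier $\lambda_j$ is nonzero, since $x_j\neq u$.

Along a subsequence, $x_j$ converges to a minimizer $x^*$ of $F$ on the ball, and $x^*\ne u$. Moreover,
$$\left|\frac{|x_j-u|^2-1}{\lambda_j}\right|=\frac{(1-|x_j-u|^2)\,|\nabla F(x_j)|}{|x_j-u|}\longrightarrow0,$$
because either $x^*$ lies on the sphere or $\nabla F(x^*)=0$. So (10) gives $\Pi(u,\mu(u))=0$.

Such points $u$ are dense and $\mu$ is continuous, so this relation holds for all $u$. Lemma B.3 yields $\pi$. For the last assertion, divide $\pi$ by a power of $t$ so that $\pi(0)\ne0$. A root $\alpha$ with $|\alpha|<1$ then satisfies $1\le|\pi(0)|\le\|\pi\|\,|\alpha|$. ∎

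**Lemma B.5.** *Normalize with $\epsilon=1$, so that $\gamma$ is the distance from $0$ to the real zero set of $F$. If $\gamma<\infty$, then $\gamma^2$ is a root of a small nonzero polynomial of degree at most $E$.*

*Proof.* Let $t\in(0,F(0))$ be a regular value. The real level set $\{F=t\}$ meets the segment from $0$ to a nearest zero of $F$. So the squared distance $\rho(u,t)$ from $u$ to this level set is finite and continuous in $u$, and $\rho(0,t)\le\gamma^2$. As $t\downarrow0$, every limit of nearest points is a zero of $F$. Hence $\rho(0,t)\to\gamma^2$.

Proposition 3.2(a) gives $P^\sharp(u,t,\rho(u,t))=0$ for all $u$. By Lemma B.3, there is a small nonzero $P_0\in\mathbb Z[t,r]$ with $\deg_rP_0\le E$ and $P_0(t,\rho(0,t))=0$ for all these $t$. Divide $P_0$ by the largest possible power of $t$, and let $t\downarrow0$. ∎

### B.3 Proof of Theorem 4.1

If $F$ is constant, step 1 of Algorithm 2 detects this, and we output $E=0$ and $\gamma=\infty$. Assume that $F$ is nonconstant.

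**Sampling.** Bézout's theorem gives $E\le D^{n+1}$. So, without knowing $E$, we can choose an integer $Z=D^{O(n)}$ with $Z\ge100\deg\Delta$. Draw $v,v'$ independently and uniformly from $\{1,\dots,Z\}^n$. In step 4, take
$$u=\frac{g}{4n^2\Lambda Z}\,v' .$$
By the Schwartz–Zippel lemma, $\Delta(v)\Delta(u)\ne0$ with probability at least $0.98$. Assume this event.

**Part (a).** By Lemma B.2, the polynomial returned at $v$ has degree $E$ in $r$. Also $N=N_0\ge E$, so step 3 produces a valid $g$.

**Part (b).** On the ball of radius $2$ about the origin, $|\nabla F|\le n\Lambda$. Hence
$$|\mu(u)-\mu(0)|\le n\Lambda|u|\le g/4 .$$
By Lemma B.4, it follows that $\mu(0)\le0$ if and only if $\mu(u)<g/2$.

If the system in step 5 has a solution, Proposition 3.2(b) gives $\mu(u)<g/2$. Conversely, suppose that $\mu(u)<g/2$. Since $\nabla F(u)\ne0$, the interval $\big(\mu(u),\min\{g/2,F(u)\}\big)$ is nonempty. Choose in it a regular value $t$ for which $P(u,t,\cdot)$ has simple roots. Let $r\le1$ be the squared distance from $u$ to $\{F=t\}$. By Proposition 3.2(a), the pair $(t,r)$ solves the system.

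**Running time.** On every run, Algorithm 1 uses at most $2E+1$ rounds. The points $v$ and $u$ have polynomial bit length. By Lemma B.1, so do all the required series coefficients.

The product rule gives a circuit for $\nabla F$ of polynomial size and formal degree at most $D$. Truncate the $j$-th iterate modulo $\lambda^{j+1}$, so that it contains only true series coefficients. Each iteration evaluates this circuit on such truncations, and the formal degree bound keeps all intermediate bit lengths polynomial.

Rational linear algebra takes polynomial time. Step 5 is an existential sentence in two real variables. Such sentences are decidable in time polynomial in the degrees and bit lengths (Basu et al., 2006, Chapters 11 and 13).

**Part (c).** Lemma B.5 and Cauchy's root bound show that a finite $\gamma$ is at most an explicit number $2^{\mathrm{poly}(L,D,E)}$. One call of (b) at that radius decides whether $\gamma=\infty$. If $\gamma$ is finite, bisection gives polynomially many bits of $\gamma^2$ in polynomially many calls. Changing the radius does not change $E$. We repeat each call and take the majority, so that all answers are correct with probability at least $0.9$.

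The minimal polynomial of $\gamma^2$ divides the polynomial of Lemma B.5. So it has degree at most $E$ and, by Mignotte's bound, logarithmic height at most $\mathrm{poly}(L,D,E)$. Given bounds on degree and logarithmic height, and a number of bits polynomial in those bounds, the algorithm of Kannan et al. (1988) recovers the minimal polynomial in polynomial time. Polynomially many bits also isolate the root. ∎

### B.4 Proof of Corollary 4.2

Fix $\theta$ with $B_\theta$ nonconstant, and take $(u,t)$ generic. By Sard's theorem, all $E(B_\theta)$ solutions of (1) are nondegenerate. By the implicit function theorem, they persist under small changes of $(\theta,u,t)$. Absorb $t$ into the output bias and move to a nearby generic choice. This gives $E(B_\theta)\le\mathrm{ED}$, and Theorem 4.1 applies. ∎

### B.5 Proof of Proposition 4.3

Take a graph on $m$ vertices with clique number $\omega\ge2$. Put
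$$G(z)=\sum_{\{j,l\}\text{ an edge}}z_j^2z_l^2-1,\qquad B(x,y)=G(x+iy)\,G(x-iy).$$
Then $B$ is an integer polynomial of degree $8$ in $2m$ variables, and $B(0)=1$.

By Euler's identity, $\nabla G\ne0$ on $\{G=0\}$. So the normal vectors to $\{G(x+iy)=0\}$ are the multiples of $(\nabla G,i\nabla G)$. Adding such a vector to $(x,y)$ does not change $x+iy$. A data point $(u,u')$ with a critical point on this hypersurface must therefore satisfy $G(u+iu')=0$, which fails generically. The conjugate hypersurface behaves in the same way. Hence $\{B=0\}$ has ED degree zero.

Motzkin and Straus (1965) proved that the maximum of $\sum_{\{j,l\}}p_jp_l$ over the probability simplex is $\frac12(1-1/\omega)$. By the triangle inequality, this is also the maximum modulus of $G+1$ on the unit sphere of $\mathbb C^m=\mathbb R^{2m}$. It is attained at a real point, where $G+1$ is positive. By homogeneity, the margin at the origin satisfies $\gamma^4=2\omega/(\omega-1)$. Consecutive values are separated by rationals of polynomial length, so comparing $\gamma$ with $\epsilon$ decides the clique problem. ∎

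## C Verification Complexity of an Architecture

### C.1 Proof of Proposition 5.1

The architecture realizes $B=x_1^{d^s}$, for which $E(B)=d^s$. Corollary 4.2 gives the lower bound.

For the upper bounds, take generic real parameters. After a rotation, $B$ depends on only $m_1$ coordinates. System (1) fixes the other coordinates, so we may assume $n=m_1$.

Let $\ell_1=1$. Let $\ell_2<\dots<\ell_p$ be the indices $\ell\in\{2,\dots,s\}$ with $m_\ell<m_{\ell-1}$, and let $\ell_{p+1}=s+1$. Put
$$n_j=m_{\ell_j}\quad(j\le p),\qquad n_{p+1}=1,\qquad D_j=d^{\ell_{j+1}-\ell_j}.$$
Cutting the network at the preactivations of layers $\ell_2,\dots,\ell_p$ writes $B=G_p\circ\dots\circ G_1$. Here $G_j:\mathbb C^{n_j}\to\mathbb C^{n_{j+1}}$ has degree at most $D_j$. By the chain rule, the solutions of (1) correspond bijectively to those of the square system
$$z_{j+1}=G_j(z_j),\qquad w_j=\operatorname{Jac}G_j(z_j)^\top w_{j+1}\qquad(1\le j\le p),$$
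where $z_1=x$, $w_1=u-x$, $z_{p+1}=t$ and $w_{p+1}=\lambda$. Block $j$ has at most $2n_j$ equations, each of degree at most $D_j$. Bézout's theorem gives
$$\mathrm{ED}(\mathbf h)\le\prod_jD_j^{2n_j}=d^{2(m_1+M)}.$$

Now let $d=2$. If $s\ge2$ and $m_2=m_1$, this bound is at most $16^M$. Otherwise $\ell_2=2$, and we split the unknowns into $x$ and the rest. Block $1$ has $m_1$ equations of bidegree at most $(1,1)$ and $m_2$ equations of bidegree at most $(2,1)$. The other blocks do not involve $x$.

We use the two-homogeneous Bézout theorem (Morgan and Sommese, 1987). For groups of $e$ and $e'$ variables and equations of bidegrees $(a_i,b_i)$, it bounds the number of isolated solutions by the coefficient of $\alpha^e\beta^{e'}$ in $\prod_i(a_i\alpha+b_i\beta)$. This gives
$$\mathrm{ED}(\mathbf h)\le4^M\,[\alpha^{m_1}\beta^{m_2}]\,(\alpha+\beta)^{m_1}(2\alpha+\beta)^{m_2}\le4^M2^{m_2}\binom{m_1+m_2}{m_2}.$$
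Since $m_2\le M+1$, the claim follows. ∎

### C.2 Proof of Theorem 5.2

The textbook reduction turns a 3-CNF formula with $N$ clauses into a Subset Sum instance with at most $8N$ numbers of $O(N)$ bits (Cormen et al., 2009, Section 34.5.5). Equivalently, we must decide whether
$$a_0+\sum_{i=1}^Ja_i\sigma_i=0\quad\text{for some }\sigma\in\{\pm1\}^J, \tag{11}$$
where the $a_i$ are integers. Padding with zeros allows any $J\ge8N$. Put $A=1+\sum_{i\ge0}|a_i|$ and $\epsilon=2n+A$.

We give three constructions, each able to hold a certain number $J$ of signs. Each produces a polynomial $B$ with three properties:

- $B(0)>0$;
- if (11) is solvable, then $B(x)<0$ for some $x$ with $|x|\le\epsilon$;
- if $B(x)\le0$ for some real $x$, then (11) is solvable.

We use $B$ as one logit and set the other logits to zero. Unused neurons get zero weights.

**Construction 1: using depth ($s\ge2$).** Put $k_\ell=\max\{1,\lfloor(m_\ell-3)/2\rfloor\}$ for $\ell\le s$, and $k_{s+1}=0$. This sequence is nonincreasing, and for $\ell\le s$,
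$$m_\ell/6\le k_\ell\le n,\qquad2k_\ell+3\le h_\ell .$$
We take $J=k_2+\dots+k_s\ge M/6$. Index the numbers as $a_{i,\ell}$, with $1\le\ell<s$ and $i\le k_{\ell+1}$.

Let $\delta=1/(12A+4s)$ and $\eta=\delta/(2^d(2A)^3)$. Define
$$\operatorname{sq}(z)=\frac{(1+\eta z)^d+(1-\eta z)^d-2}{d(d-1)\eta^2},\qquad\operatorname{id}(z)=\frac{(1+\eta z)^d-1}{d\eta}.$$
The binomial theorem gives $\operatorname{sq}(z)\ge z^2$ for all real $z$, and $\operatorname{id}(z)\ge z$ for $z\ge0$. On $[-2A,2A]$, these functions are within $\delta$ of $z^2$ and $z$, respectively. Both vanish at $0$.

Set $x_{i,1}=x_i$ for $i\le k_1$, and set $y_1=a_0+\sum_{i\le k_2}a_{i,1}x_{i,1}$ and $z_1=0$. Define
$$\begin{aligned}
x_{i,\ell+1}&=\big(\operatorname{sq}(x_{i,\ell})-1\big)/\delta&&(i\le k_{\ell+1}),\\
y_{\ell+1}&=\operatorname{id}(y_\ell)+\sum_{i\le k_{\ell+2}}a_{i,\ell+1}x_{i,\ell+1}&&(\ell<s),\\
z_{\ell+1}&=\operatorname{id}(z_\ell)+\sum_{k_{\ell+1}<i\le k_\ell}\operatorname{sq}(x_{i,\ell})&&(\ell\le s),
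\end{aligned}$$
and let $B=z_{s+1}+\operatorname{sq}(y_s)-\frac14$. Layer $\ell$ needs only the $2k_\ell+3$ neurons $(1\pm\eta x_{i,\ell})^d$, $(1\pm\eta y_\ell)^d$ and $(1+\eta z_\ell)^d$. So $\mathbf h$ realizes $B$.

Call $x_{i,\ell}$ *terminal* if $k_{\ell+1}<i\le k_\ell$. Suppose that all terminal values lie in $[-2,2]$. We argue backwards in $\ell$. If $|x_{i,\ell+1}|\le2$, then $|\operatorname{sq}(x_{i,\ell})-1|\le2\delta$. This forces $|x_{i,\ell}|\le2$ and $|x_{i,\ell}^2-1|\le3\delta$. Thus each nonterminal $x_{i,\ell}$ is within $3\delta$ of its sign $\sigma_{i,\ell}$. Forward induction then keeps every $y_\ell$ in $[-A,A]$ and gives
$$\Big|y_s-a_0-\sum a_{i,\ell}\sigma_{i,\ell}\Big|\le3\delta A+s\delta=\tfrac14. \tag{12}$$

Suppose that $B(x)\le0$. Since $z_{s+1}$ is at least the sum of the squares of the terminal values, these values and $y_s$ all lie in $[-\frac12,\frac12]$. By (12), the integer $a_0+\sum a_{i,\ell}\sigma_{i,\ell}$ is zero. We also get $|x_1|\ge1-3\delta$, which shows that $B(0)>0$.

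Conversely, let $\sigma$ solve (11). Set all terminal values to zero. Working backwards, choose $x_{i,\ell}\in[-2,2]$ of sign $\sigma_{i,\ell}$ with $\operatorname{sq}(x_{i,\ell})=1+\delta x_{i,\ell+1}$. The intermediate value theorem allows this. Setting unused inputs to zero gives an input of norm at most $2n$. There $z_{s+1}=0$, and $|y_s|\le\frac14$ by (12). Hence $B\le\frac1{16}+\delta-\frac14<0$.

**Construction 2: using the first layer ($d\ge4$).** Take $J=\lfloor m_1/(d+1)\rfloor-1$, provided this is positive. Put
$$G=4A^2\sum_{i=1}^J(x_i^2-1)^2+\Big(a_0+\sum_{i=1}^Ja_ix_i\Big)^2 .$$
The powers $(z+j)^d$, $0\le j\le d$, span the polynomials of degree at most $d$. So $G$ is a linear combination of $(d+1)(J+1)\le m_1$ first-layer neurons. One neuron in each later layer produces $B=(4G)^{d^{s-1}}-1$. Thus $B\le0$ exactly when $G\le\frac14$.

If $G(x)\le\frac14$, then each $x_i$ with $i\le J$ is within $1/(4A)$ of its sign $\sigma_i$. Hence $|a_0+\sum a_i\sigma_i|\le\frac34$, and $\sigma$ solves (11). Conversely, a solution $\sigma$ gives $G(\sigma)=0$. Also $G(0)\ge4$.

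**Construction 3: using two layers ($d=2$, $m_2\ge4$).** Put $b=\lfloor(m_2-1)/3\rfloor$ and $w=\lfloor\log(m_1/m_2)\rfloor$, and take $J=bw$. Divide the numbers into $b$ blocks of size $w$. For $\sigma\in\{\pm1\}^w$, let $S_{j\sigma}$ be the corresponding signed sum of block $j$. Use input coordinates $x_{j\sigma}$ and $v_j$, and define
$$\alpha_j=\sum_\sigma x_{j\sigma}^2-1,\qquad\beta_j=\sum_\sigma S_{j\sigma}x_{j\sigma}^2-v_j,\qquad\chi_j=\sum_\sigma S_{j\sigma}^2x_{j\sigma}^2-v_j^2 .$$
These quantities, and the $v_j$, are affine combinations of the neurons $x_{j\sigma}^2$, $v_j^2$ and $(v_j+1)^2$. There are $b(2^w+2)\le m_1$ such neurons, and fewer inputs. With $\delta=1/(288A^2b^2)$, put
$$G=\frac1{4\delta^2}\sum_j(\alpha_j^2+\beta_j^2+\chi_j^2)+\Big(a_0+\sum_jv_j\Big)^2 .$$
This uses $3b+1\le m_2$ neurons in the second layer. The later layers produce $B=(4G)^{2^{s-2}}-1$.

Suppose that $G\le\frac14$. Then $|\alpha_j|,|\beta_j|,|\chi_j|\le\delta$. It follows that $\frac12\le\sum_\sigma x_{j\sigma}^2\le\frac32$ and $|v_j|\le2A$. Moreover,
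$$\sum_\sigma x_{j\sigma}^2(S_{j\sigma}-v_j)^2=\chi_j-2v_j\beta_j+v_j^2\alpha_j\le9A^2\delta .$$
So each block has a $\sigma$ with $(S_{j\sigma}-v_j)^2\le18A^2\delta=1/(4b)^2$. For these signs, the left side of (11) has absolute value at most $\frac12+\frac14$, so it is zero.

Conversely, take a solution of (11). In each block, set $x_{j\sigma}=1$ for the chosen $\sigma$, set the other $x$-coordinates to zero, and set $v_j=S_{j\sigma}$. This gives a zero of $G$ of norm at most $n+A$. Also $G(0)>\frac14$.

**Counting the signs.** Use the applicable construction with the largest $J$, and put $J=0$ if none applies. In all cases $M\le6J$.

- If $d\ge4$, then $m_1\le(d+1)(J+2)$.
- If $d=3$, then $m_1\le10M\le60J$ by admissibility.
- If $d=2$ and $m_2\le3$, then $\binom{m_1+m_2}{m_2}\le|\mathbf h|^3$.
- If $d=2$ and $m_2\ge4$, then $b\ge m_2/6$, and
$$\log\binom{m_1+m_2}{m_2}\le m_2\log\frac{2e\,m_1}{m_2}\le m_2(w+4)\le6J+4M .$$

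Proposition 5.1 now gives $\log\mathrm{ED}(\mathbf h)=O_d(J+\log|\mathbf h|)$. For suitable $c$ and $C$, the assumed bound on the number $N$ of clauses implies $8N\le J$. Finally, $J\le|\mathbf h|$, so all weights are rationals computable in time $|\mathbf h|^{O(1)}$. ∎

### C.3 Proof of Corollary 5.3

(a) Corollary 4.2 and Proposition 5.1 give a randomized verifier running in time $(|\mathbf h|\,\mathrm{ED}(\mathbf h))^{O(1)}$. Repeat it $|\mathbf h|^{O(1)}$ times and take the majority, so that the error probability is below the reciprocal of the number of inputs. Some fixed choice of random bits is then correct on all inputs (Adleman, 1978). This gives the upper bound.

For the lower bound, note that $\mathsf C(\mathbf h)\ge|\mathbf h|$, because input gates are counted. Let $N=\lfloor c\log\mathrm{ED}(\mathbf h)-C\log|\mathbf h|\rfloor$, with the constants of Theorem 5.2. If $N$ is below the threshold in nonuniform ETH, then $\mathrm{ED}(\mathbf h)\le|\mathbf h|^{O(1)}$. Otherwise, composing the reduction with a verifier gives
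$$\mathsf C(\mathbf h)+|\mathbf h|^{O(1)}\ge2^{\delta N}.$$
In both cases, $|\mathbf h|\,\mathrm{ED}(\mathbf h)\le\mathsf C(\mathbf h)^{O(1)}$.

(b) We have $\log|\mathbf h^{(N)}|=o(N)$. So there is a fixed integer $\kappa$ such that, for all large $N$, Theorem 5.2 embeds every formula with $N$ clauses in $\mathbf h^{(\kappa N)}$. This takes time $2^{o(N)}$. A verifier with the stated running time would then decide the formula in time $2^{o(N)}$, contradicting randomized ETH. ∎
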